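\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\Box$\par\medskip}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\dE}{\mathbb{E}}\newcommand{\dP}{\mathbb{P}}\newcommand{\dR}{\mathbb{R}}
\newcommand{\dG}{\mathbb{G}}\newcommand{\dT}{\mathbb{T}}\newcommand{\dA}{\mathbb{A}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\cX}{\mathcal{X}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\nex}{\overline{\mathcal{E}}}
\newcommand{\veps}{\varepsilon}\newcommand{\wh}{\widehat}
\newcommand{\rI}{\mathbf{I}}\newcommand{\AG}{\mathrm{AG}}
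\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\diag}{diag}

\title{Exact almost sure rates of least-squares estimation for stable and unstable bifurcating autoregressive processes with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least-squares estimator for an asymmetric first-order bifurcating autoregressive process, observed on an independent supercritical two-type Galton-Watson tree with positive mean matrix. The four parameters are arbitrary real numbers. The noise is conditionally centered and independent across sister pairs, with constant conditional covariance and tails dominated by a square integrable variable. On the non-extinction set we prove a law of the iterated logarithm, a quadratic strong law and a central limit theorem. With $N$ observed cells, the largest fluctuations of the squared error have exact order $\log\log N/N$. There is one exception: if both slopes equal one and the lineages have a non-zero drift, the order is $\log N\log\log N/N$. Outside the mean-square stable region only the intercepts contribute at this order, and we determine separately the exponential rate of the slope estimators.
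\end{abstract}

\section{Introduction}

A bifurcating autoregressive (BAR) process describes a quantitative trait in a population of dividing cells. The model goes back to Cowan and Staudte \cite{CS86}. Cell $k$ has daughters $2k$ and $2k+1$, and in the asymmetric version of the model their traits are
\begin{equation}\label{bar}
X_{2k}=a+bX_k+\veps_{2k},\qquad X_{2k+1}=c+dX_k+\veps_{2k+1}.
\end{equation}
The statistical problem is to estimate $\bs\theta=(a,b,c,d)^t$ from a single genealogy, in which many cells are usually missing.

For complete trees, the least-squares estimator $\wh{\bs\theta}_n$ was studied by Guyon \cite{Guy07} through Markov chains, and by Bercu, de Saporta and G\'egout-Petit \cite{BSG09} through martingales. Delmas and Marsalle \cite{DM10} allowed cells to die. Our starting point is the work of de Saporta, G\'egout-Petit and Marsalle \cite{SGM11}, where the set $\dT_n^*$ of cells observed up to generation $n$ comes from a two-type Galton-Watson process. Assuming $0<\max(|b|,|d|)<1$ and moments of order eight, they prove that on the non-extinction set
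\begin{equation}\label{old}
\|\wh{\bs\theta}_n-\bs\theta\|^2=O\Big(\frac{\log|\dT^*_{n-1}|}{|\dT^*_{n-1}|}\Big)\quad\text{a.s.}
\end{equation}
They also prove a quadratic strong law and a central limit theorem.

The same authors later treated random coefficients \cite{SGM14}. There the numerator in \eqref{old} is $o(n^\delta)$ for every $\delta>1/2$, for i.i.d.\ noise with sixteen moments, a one-type observation tree, and a contraction condition on the sixteenth moments of the slopes. Related results for complete trees are in \cite{BB15}. Bitseki Penda, Djellout and Guillin \cite{BDG14} proved a law of the iterated logarithm for geometrically ergodic bifurcating Markov chains on the complete tree, and Bitseki Penda \cite{Bit15} obtained deviation inequalities for stable BAR processes with bounded noise and missing data. All of these works assume some form of stability. Critical and explosive slopes were considered by Zhou and Basawa \cite{ZB05}, for maximum likelihood with exponential noise. For ordinary autoregressions, Lai and Wei \cite{LW83} showed that least squares is strongly consistent whatever the roots.

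In this paper we keep the observation model and the estimator of \cite{SGM11}, remove every condition on $\bs\theta$, and lower the moment assumption from order eight to order two. We replace \eqref{old} by the exact rate, with its constant. The logarithm in \eqref{old} becomes an iterated logarithm for every $\bs\theta$, unless $b=d=1$ and a certain weighted mean of $a$ and $c$ is non-zero. In that case the estimator is still strongly consistent, but \eqref{old} is false. The quadratic strong law and the central limit theorem also extend to all $\bs\theta$. Outside the mean-square stable region their limit matrix involves only the intercepts, and it is random when $b=d$ and $|b|>1$. A second theorem gives the exponential rate of the slope estimators.

The main difficulty is that, without stability, a few cells may carry most of $\sum X_k^2$, so that a law of large numbers for the design matrix cannot be expected. In most of the unstable region we use instead lower bounds on $\sum X_k^2$, and show that $\sum X_k$ is small in comparison. Several tools are borrowed. The martingale and the moment recursions come from \cite{BSG09,SGM11}, and the random lineage from \cite{Guy07}. Deriving an iterated logarithm law from summable Gaussian approximations of successive generations is classical for branching processes \cite{HL71,Asm77}; see also \cite{IK16}. Our coupling is a variant of the smoothing method in \cite[Chapter~10]{Pol02}. The selection argument of Section~\ref{ss:super} follows ideas of Biggins \cite{Big77} for branching random walks.

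Section~\ref{s:model} describes the model and Section~\ref{s:LS} states the results. Section~\ref{s:mart} contains a general limit theorem for martingales on the observed tree. Sections~\ref{s:LLN} and~\ref{s:growth} study the design matrix, and Section~\ref{s:proof} completes the proofs.

\section{Joint model}\label{s:model}

\subsection{Bifurcating autoregressive processes}

Let $\dG_n=\{2^n,\dots,2^{n+1}-1\}$ be generation $n$ and let $\dT_n=\dG_0\cup\dots\cup\dG_n$. The type $t(k)\in\{0,1\}$ of a cell $k\ge2$ is its parity; the ancestor has a fixed type, which may be either. The process $(X_k)$ is defined by \eqref{bar}, where $\bs\theta\in\dR^4$ and $X_1$ is any real random variable. We write
\[
(a_0,b_0,a_1,b_1)=(a,b,c,d),\qquad \bs A=\diag(a,c),\qquad \bs B=\diag(b,d),
\]
and $\cF_n=\sigma\{X_k,\ k\in\dT_n\}$. The noise satisfies the following assumptions for all $n\ge0$.
\begin{description}
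\item[(HN.1)] Given $\cF_n$, the pairs $(\veps_{2k},\veps_{2k+1})$, $k\in\dG_n$, are independent and centered. Both coordinates have variance $\sigma^2>0$ and their covariance is $\rho$, where $\sigma^2$ and $\rho$ are constants.
\item[(HN.2)] There is a random variable $\xi\ge0$, not depending on $n$, such that $\dE[\xi^2]<\infty$ and $\dP(|\veps_k|>x\mid\cF_n)\le\dP(\xi>x)$ a.s.\ for all $x\ge0$ and $k\in\dG_{n+1}$.
\end{description}
For i.i.d.\ pairs independent of $X_1$, (HN.2) just means finite variance. By Markov's inequality, the assumptions of \cite{SGM11} imply ours.

\subsection{Observation process}

As in \cite{SGM11}, cell $k$ is observed when $\delta_k=1$, where $\delta_1=1$ and $\delta_{2k+i}=\delta_k\zeta_k^i$. The vectors $\bs\zeta_k=(\zeta_k^0,\zeta_k^1)\in\{0,1\}^2$ are independent, and the law of $\bs\zeta_k$ depends only on $t(k)$. For $t(k)=i$, set $p_{ij}=\dE[\zeta_k^j]$ and $\bar p_i=\dE[\zeta_k^0\zeta_k^1]$.
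\begin{description}
\item[(HO)] The matrix $\bs P=(p_{ij})$ has positive entries and dominant eigenvalue $\pi>1$.
\item[(HI)] The $\sigma$-field $\cO=\sigma\{\bs\zeta_k,\ k\ge1\}$ is independent of $(X_k)_{k\ge1}$.
\end{description}
Let $\pi'$ be the other eigenvalue of $\bs P$, so that $|\pi'|<\pi$. Let $\bs z=(z^0,z^1)$ and $\bs y=(y^0,y^1)^t$ be the positive left and right eigenvectors for $\pi$ with $z^0+z^1=1$ and $\bs{zy}=1$. Put $\bar p=z^0\bar p_0+z^1\bar p_1$.

Denote by $\dG_n^*$ and $\dT_n^*$ the observed parts of $\dG_n$ and $\dT_n$, and by $\bs Z_n$ the row vector counting the two types in $\dG_n^*$. The non-extinction set $\nex$ has positive probability, and we write $\dP_{\nex}=\dP(\,\cdot\mid\nex)$. It is classical \cite{Har63} that, for a random variable $W$ with $\{W>0\}=\nex$ a.s.,
\begin{equation}\label{GW}
\pi^{-n}\bs Z_n\to W\bs z\qquad\text{and}\qquad \pi^{-n}|\dT_n^*|\to\frac{\pi W}{\pi-1}\qquad\text{a.s.}
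\end{equation}
The first convergence also holds in $L^2$ at a geometric rate, as one sees by projecting $\bs Z_n$ on the two right eigenvectors of $\bs P$. In particular $\sup_n\pi^{-n}|\dG_n^*|\in L^2$.

\section{Least-squares estimation}\label{s:LS}

\subsection{Definition of the estimator}

The estimator $\wh{\bs\theta}_n=(\wh a_n,\wh b_n,\wh c_n,\wh d_n)^t$ minimizes $\sum_{k\in\dT_{n-1}}\sum_{i}\delta_{2k+i}(X_{2k+i}-a_i-b_iX_k)^2$. With $\bs\phi_k=(1,X_k)^t$, define
\begin{gather}
\bs S_n^i=\sum_{k\in\dT_n}\delta_{2k+i}\bs\phi_k\bs\phi_k^t,\qquad
\bs S_n^{0,1}=\sum_{k\in\dT_n}\delta_{2k}\delta_{2k+1}\bs\phi_k\bs\phi_k^t,\notag\\
\bs\Sigma_n=\begin{pmatrix}\bs S_n^0&0\\0&\bs S_n^1\end{pmatrix},\qquad
\bs\Gamma_n=\begin{pmatrix}\sigma^2\bs S_n^0&\rho\bs S_n^{0,1}\\ \rho\bs S_n^{0,1}&\sigma^2\bs S_n^1\end{pmatrix}.\label{blocks}
\end{gather}
Setting $\bs e_k=(\delta_{2k}\veps_{2k},\delta_{2k+1}\veps_{2k+1})^t$, we have
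\begin{equation}\label{err}
\wh{\bs\theta}_n-\bs\theta=\bs\Sigma_{n-1}^{-1}\bs M_n,\qquad \bs M_n=\sum_{k\in\dT_{n-1}}\bs e_k\otimes\bs\phi_k.
\end{equation}
The proofs show that, a.s.\ on $\nex$, $\bs\Sigma_n$ is invertible for large $n$. We set $\wh{\bs\theta}_n=0$ when $\bs\Sigma_{n-1}$ is singular. Finally, let $\bs K_n=\bs\Sigma_{n-1}^{-1}\bs\Gamma_{n-1}\bs\Sigma_{n-1}^{-1}$.

\subsection{Main results}

For $s>0$, let $\Lambda(s)$ be the spectral radius of $\bs P_s=\bs P\diag(|b|^s,|d|^s)$. Let $\mu=\bs{zAy}$, the mean intercept along a typical lineage. We split $\dR^4$ into four regimes:
\begin{description}
\item[(S)] $\Lambda(2)<\pi$ (mean-square stability, which holds in particular if $\max(|b|,|d|)<1$);
\item[(U)] $b=d=1$ and $\mu\ne0$ (unit root with drift);
\item[(E)] $b=d$ and $|b|>1$ (common explosive slope);
\item[(D)] all remaining values of $\bs\theta$ (dispersed regime).
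\end{description}
The normalization is $\nu_n=|\dT_{n-1}^*|/n$ in (U), and $\nu_n=|\dT_{n-1}^*|$ otherwise.

We next define the limit matrix $\bs K$. In regime (S), introduce the row vectors
\[
\bs h=\bs{zA}(\rI-\pi^{-1}\bs{PB})^{-1},\qquad
\bs k=\big(\bs z(\bs A^2+\sigma^2\rI)+2\pi^{-1}\bs{hPAB}\big)(\rI-\pi^{-1}\bs{PB}^2)^{-1},
\]
and the matrices
\[
\bs F^j=\begin{pmatrix}z^j&h^j\\h^j&k^j\end{pmatrix},\qquad
\bs L^i=\sum_jp_{ji}\bs F^j,\qquad \bs L^{0,1}=\sum_j\bar p_j\bs F^j.
\]
Build $\bs\Sigma$ and $\bs\Gamma$ from $\bs L^0,\bs L^1,\bs L^{0,1}$ as in \eqref{blocks}, and set $\bs K=\bs\Sigma^{-1}\bs\Gamma\bs\Sigma^{-1}$. In the other regimes, set
\[
\bs K=\kappa\,\bs R\otimes\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
\bs R=\begin{pmatrix}\sigma^2/(\pi z^0)&\rho\bar p/(\pi^2z^0z^1)\\ \rho\bar p/(\pi^2z^0z^1)&\sigma^2/(\pi z^1)\end{pmatrix},
\]
where $\kappa=1$ in (D), and
\begin{align*}
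\text{in (U):}\quad&\kappa=\frac{\mu^2}{\varsigma^2},&
\varsigma^2&=\sigma^2+\frac{\pi+\pi'}{\pi-\pi'}\,\bs z(\bs A-\mu\rI)^2\bs y,\\
\text{in (E):}\quad&\kappa=\Big(1-\frac{(\pi-1)(\pi b^2-1)}{(\pi b-1)^2}\,\frac{(Y^{(1)})^2}{Y^{(2)}}\Big)^{-1},&
Y^{(q)}&=\lim_{n\to\infty}\frac1{|\dG_n^*|}\sum_{k\in\dG_n^*}\Big(\frac{X_k}{b^n}\Big)^q.
\end{align*}

Our first result describes the error in all four regimes.

\begin{Theorem}\label{main}
Assume \emph{(HN.1)}, \emph{(HN.2)}, \emph{(HO)} and \emph{(HI)}, and let $\bs\theta\in\dR^4$. Under $\dP_{\nex}$, the matrix $\bs K$ is a.s.\ well defined and non-zero, $\nu_n\bs K_n\to\bs K$ a.s., and $\bs U_n=\sqrt{\nu_n}(\wh{\bs\theta}_n-\bs\theta)$ has the following properties.
\begin{description}
\item[(G1)] Almost surely, the sequence $\bs U_n/\sqrt{2\log n}$ is bounded and its set of limit points is $\{\bs K^{1/2}\bs x:\|\bs x\|\le1\}$.
\item[(G2)] Almost surely, $n^{-1}\sum_{\ell=1}^n\bs U_\ell\bs U_\ell^t\to\bs K$.
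\item[(G3)] For every random vector $\bs Y$ that is a function of $(X_k,\bs\zeta_k)_{k\ge1}$, the pair $(\bs U_n,\bs Y)$ converges in law to $(\bs K^{1/2}\bs g,\bs Y)$, where $\bs g$ is standard Gaussian and independent of $(\bs K,\bs Y)$.
\end{description}
\end{Theorem}

Since $\log|\dT_{n-1}^*|\sim n\log\pi$ on $\nex$, property (G1) gives the exact form of \eqref{old}.

\begin{Corollary}\label{cor}
Under the same assumptions, for every $\bs\theta\in\dR^4$ and a.s.\ on $\nex$,
\[
\limsup_{n\to\infty}\frac{\nu_n\|\wh{\bs\theta}_n-\bs\theta\|^2}{2\log\log|\dT_{n-1}^*|}=\lambda_{\max}(\bs K)\in(0,\infty).
\]
Thus $\wh{\bs\theta}_n$ is strongly consistent on $\nex$, and \eqref{old} holds if and only if $\bs\theta$ is not in regime \emph{(U)}.
\end{Corollary}

Outside (S), the slopes do not contribute to $\bs K$. Our second result gives their exponential rate.

\begin{Theorem}\label{slopes}
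Under the same assumptions, for every $\bs\theta\in\dR^4$ and a.s.\ on $\nex$,
\[
\limsup_{n\to\infty}\frac1n\log|\wh b_n-b|=\limsup_{n\to\infty}\frac1n\log|\wh d_n-d|=-\gamma,
\quad\text{where}\quad\gamma=\min_{0<s\le2}\frac{\log\max(\pi,\Lambda(s))}{s}.
\]
\end{Theorem}

If $\Lambda(2)\le\pi$, then $\gamma=\frac12\log\pi$. For the complete tree, $\gamma=\frac12\log\max(2,b^2+d^2)$. With missing data the minimum can be attained at some $s<2$, much as in the freezing of polymers on trees \cite{DS88}. For example, if all $p_{ij}$ equal $p\in(1/2,1)$, $d=0$ and $b^2>2$, then $\gamma=\log(2p)\log_2|b|<\frac12\log\Lambda(2)$. In (U) and (E) the slopes also have a non-degenerate limit law, given by \eqref{Psi} below. We do not identify such a law in (D).

\begin{Remark}\upshape
In regime (S), (G2) yields
\[
\frac1n\sum_{\ell=1}^n|\dT_{\ell-1}^*|(\wh{\bs\theta}_\ell-\bs\theta)^t\bs\Sigma(\wh{\bs\theta}_\ell-\bs\theta)\to\mathrm{tr}(\bs\Gamma\bs\Sigma^{-1})=4\sigma^2 .
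\]
This is the quadratic strong law of \cite{SGM11}. The statement in the arXiv text of that paper carries an extra factor $(\pi-1)/\pi$, but the proof given there leads to $4\sigma^2$.
\end{Remark}

\begin{Remark}\upshape
The moment order two cannot be lowered in Theorem~\ref{main}. Take the complete tree, $\bs\theta=0$, and i.i.d.\ centered $\veps_k$ with infinite variance. The mean of the $\veps_{2k}$, $k\in\dT_{n-1}$, equals $\wh a_n+o(1)\wh b_n$ and is not tight after multiplication by $|\dT_{n-1}|^{1/2}$. Hence $(\bs U_n)$ is not tight.
\end{Remark}

\section{Martingale approach}\label{s:mart}

\subsection{Conventions}

The four assumptions are in force from now on. They are preserved by conditioning on $\{|X_1|\le x\}$, so we may suppose that $X_1$ is bounded. We enlarge $\xi$ so that $\xi\ge\max(1,\|X_1\|_\infty)$ and so that its tail dominates the conditional tail of $|a|+|c|+|\veps_{2k}|+|\veps_{2k+1}|$. The variable $\xi$ and its i.i.d.\ copies $\xi_0,\xi_1,\dots$ are taken independent of everything else.

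The letters $C$ and $\alpha$ denote positive constants that may change from line to line. Constants in almost sure $O(\cdot)$ bounds may be random. ``Eventually'' means a.s.\ for all large $n$. We pass from moment bounds to such statements by Markov's inequality and the Borel-Cantelli lemma, without further comment. We use the filtrations
\[
\cG_n=\cF_n\vee\cO,\qquad \cH_n=\cF_n\vee\sigma\{\bs\zeta_k,\ k\in\dT_{n-1}\}.
\]
By (HI), the noise assumptions remain true with either of them in place of $\cF_n$.

By (HN.2), there is $x_0$ such that $\dE[\veps_k^2\ind{|\veps_k|\le x_0}\mid\cF_n]\ge\sigma^2/2$ for all $n$ and $k\in\dG_{n+1}$. The positive and negative parts of $\veps_k$ therefore have conditional mean at least $\sigma^2/(4x_0)$. The Paley-Zygmund inequality then gives
\begin{equation}\label{anti}
\dP(\veps_k\ge\alpha\mid\cF_n)\ge\alpha,\qquad \dP(\veps_k\le-\alpha\mid\cF_n)\ge\alpha.
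\end{equation}

We say that a sequence of random vectors is $\AG(\bs K)$ if it satisfies (G1)--(G3) under $\dP_{\nex}$, and that it is \emph{negligible} if it is $\AG(0)$. The following rule is immediate from the definitions: if $(\bs U_n)$ is $\AG(\bs K)$, $(\bs U_n')$ is negligible and $\bs D_n\to\bs D$ a.s.\ on $\nex$, then
\begin{equation}\label{rule}
(\bs D_n\bs U_n+\bs U_n')\ \text{ is }\ \AG(\bs{DKD}^t).
\end{equation}

\subsection{Gaussian approximation}

Let $\psi(x)=\min(x,x^3)$ for $x\ge0$. This function is increasing, and $\psi(x+y)\le8(\psi(x)+\psi(y))$. If $t_n>0$ and $t_{n+1}\ge\sqrt\pi\,t_n$, then summing two geometric series gives
\begin{equation}\label{geo}
\sum_nt_n^2\,\psi(x/t_n)\le Cx^2.
\end{equation}
Consider random vectors $\bs f_k$ that are $\cF_n$-measurable for $k\in\dG_n$. We call the family $(\bs f_k)$ \emph{tame} if
\[
\sum_{n\ge1}\dE\Big[\sum_{k\in\dG_n^*}\psi\big(\pi^{-n/2}\|\bs f_k\|\xi\big)\Big]<\infty.
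\]
Constant families are tame by \eqref{geo}, and a family is tame if its coordinates are. Tameness implies
\begin{equation}\label{max}
\max_{k\in\dG_n^*}\|\bs f_k\|=o(\pi^{n/2})\quad\text{a.s.}
\end{equation}

\begin{Proposition}\label{mart}
Let $(\bs f_k)$ be tame, with $\sum_{k\in\dG_n^*}\|\bs f_k\|^2=O(\pi^n)$ a.s. Set $\bs\Delta_n=\pi^{-n/2}\sum_{k\in\dG_n^*}\bs e_k\otimes\bs f_k$, and suppose that $\mathrm{Cov}(\bs\Delta_n\mid\cG_n)\to\bs V$ a.s. Let $\bs\Xi_n=\bs\Theta_n\bs\Xi_{n-1}+\bs\Delta_n$, where the deterministic matrices $\bs\Theta_n$ converge to a matrix $\bs\Theta$ of operator norm less than one. Then $(\bs\Xi_n)$ is $\AG\big(\sum_{j\ge0}\bs\Theta^j\bs V(\bs\Theta^j)^t\big)$.
\end{Proposition}

\begin{pf}
\emph{Truncation.} Given $\cG_n$, the vectors $\bs\omega_k=\pi^{-n/2}\bs e_k\otimes\bs f_k$, $k\in\dG_n^*$, are independent and centered. Put $\cL_n=\sum_k\dE[\psi(\|\bs\omega_k\|)\mid\cG_n]$. Tameness gives $\sum_n\dE[\cL_n]<\infty$. Let $\bs\omega_k'$ be $\bs\omega_k\ind{\|\bs\omega_k\|\le1}$ minus its conditional mean, and let $\bs\Delta_n'=\sum_k\bs\omega_k'$. Then
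\[
\dE\|\bs\Delta_n-\bs\Delta_n'\|\le2\dE[\cL_n],\qquad \sum_k\dE[\|\bs\omega_k'\|^3\mid\cG_n]\le8\cL_n.
\]
In particular $\bs\Delta_n-\bs\Delta_n'\to0$ a.s. The conditional covariance $\bs V_n$ of $\bs\Delta_n'$ differs from that of $\bs\Delta_n$ by at most $2\sum_k\dE[\|\bs\omega_k\|^2\ind{\|\bs\omega_k\|>1}\mid\cG_n]$. This tends to zero a.s., by \eqref{max}, the bound on $\sum\|\bs f_k\|^2$, and $\dE[\xi^2]<\infty$. So $\bs V_n\to\bs V$.

\emph{Coupling.} Choose positive numbers $\beta_n\to0$ with $\sum_n\beta_n^{-3}\dE[\cL_n]<\infty$. On an enlarged space, let $(\bs g_n')$ be independent standard Gaussian vectors. For every Borel set $O$, the third derivatives of $\bs x\mapsto\dP(\bs x+\beta_n\bs g_n'\in O)$ are bounded by $C\beta_n^{-3}$. Replace the $\bs\omega_k'$ one at a time by Gaussian vectors with the same conditional covariance. Taylor's formula shows that the conditional law of $\bs\Delta_n'+\beta_n\bs g_n'$ is within $C\beta_n^{-3}\cL_n$ of $\mathcal N(0,\bs V_n+\beta_n^2\rI)$ in total variation.

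Both laws have jointly measurable densities, so their maximal coupling can be realized with further independent uniform variables. Add to $\cG_n$ all auxiliary variables used before step $n$; this does not change the conditional laws. We obtain standard Gaussian vectors $\bs g_n$, independent of $\cG_n$ and $\cG_{n+1}$-measurable, such that eventually $\bs\Delta_n'+\beta_n\bs g_n'=(\bs V_n+\beta_n^2\rI)^{1/2}\bs g_n$. Therefore
\begin{equation}\label{coupl}
\bs\Delta_n=\bs V^{1/2}\bs g_n+o(1+\|\bs g_n\|+\|\bs g_n'\|)\quad\text{a.s.}
\end{equation}
Since $\nex\in\cG_0$, the $\bs g_n$ are also i.i.d.\ standard Gaussian under $\dP_{\nex}$.

\emph{Conclusion.} Fix $r\in(\|\bs\Theta\|,1)$ and put $\Upsilon_n=\sum_{j<n}r^j(1+\|\bs g_{n-j}\|+\|\bs g_{n-j}'\|)$. This sequence is tight, and a.s.\ $\Upsilon_n=O(\sqrt{\log n})$ and $\sum_{\ell\le n}\Upsilon_\ell^2=O(n)$. So any sequence that is a.s.\ $o(\Upsilon_n)$ is negligible. The products $\bs\Theta_n\cdots\bs\Theta_{n-j+1}$ tend to $\bs\Theta^j$ for fixed $j$, and are bounded by $Cr_0^j$ for some $r_0<r$. Hence \eqref{coupl} gives
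\[
\bs\Xi_n=\sum_{j<n}\bs\Theta^j\bs V^{1/2}\bs g_{n-j}+o(\Upsilon_n)\quad\text{a.s.}
\]
For fixed $m$, the vector $\bs G_n=(\bs g_n,\dots,\bs g_{n-m+1})$ is $\AG(\rI)$. Indeed, for $\epsilon>0$ the probabilities of $\{\|\bs G_n\|^2>(2+\epsilon)\log n\}$ are summable. Those of the independent events $\{\|\bs G_n/\sqrt{2\log n}-\bs x\|<\epsilon\}$, $n\in m\mathbb N$, are not summable when $\|\bs x\|<1$. This proves (G1). Property (G2) is the strong law for $m$-dependent sequences. Property (G3) holds because $\bs G_n$ is independent of any given $\cG_\ell$ for large $n$.

By \eqref{rule}, the sum restricted to $j<m$ is $\AG(\sum_{j<m}\bs\Theta^j\bs V(\bs\Theta^j)^t)$. The remaining terms have total norm at most $\|\bs V\|^{1/2}(\|\bs\Theta\|/r)^m\Upsilon_n$. Letting $m\to\infty$ gives each of (G1)--(G3).
\end{pf}

\section{Laws of large numbers}\label{s:LLN}

\subsection{Moments along a lineage}

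We first collect some spectral facts. Let $\varrho$ be the spectral radius of $\bs{PB}$.

\begin{Lemma}\label{spec}
Suppose $(b,d)\ne(0,0)$. Then $\bs P_s$ has a positive right eigenvector for $\Lambda(s)$, the function $\log\Lambda$ is smooth and convex, and $\Lambda(0+)\le\pi$. Moreover $\varrho\le\Lambda(1)\le\sqrt{\pi\Lambda(2)}$. The last inequality is strict if $|b|\ne|d|$, and $\varrho<\sqrt{\pi\Lambda(2)}$ whenever $b\ne d$.
\end{Lemma}

\begin{pf}
If $bd\neq0$, the first assertions follow from the Perron-Frobenius theorem and Kingman's convexity theorem \cite{Kin61}. If, say, $d=0$, then $\Lambda(s)=p_{00}|b|^s$, with eigenvector $(p_{00},p_{10})^t$. The bound $\varrho\le\Lambda(1)$ is clear.

Let $\bs v$ be the positive eigenvector of $\bs P_2$, and put $w^j=\sqrt{y^jv^j}$. The Cauchy-Schwarz inequality gives $\bs P_1\bs w\le\sqrt{\pi\Lambda(2)}\,\bs w$ entrywise. Equality in either row forces $\bs B^2\bs v$ to be proportional to $\bs y$. Then $\bs v=\bs{PB}^2\bs v/\Lambda(2)$ is also proportional to $\bs y$, so $b^2=d^2$. Finally, if $b=-d$, every entry of $(\bs{PB})^2$ is strictly smaller in modulus than the corresponding entry of $\bs P_1^2$, so $\varrho<\Lambda(1)$.
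\end{pf}

For $k\in\dG_n$, write $k_j=[k/2^j]$, $\Pi_{k,j}=b_{t(k_0)}\cdots b_{t(k_{j-1})}$ and $\eta_k=a_{t(k)}+\veps_k$. For $m\le n$,
\begin{equation}\label{exp}
X_k=\Pi_{k,m}X_{k_m}+\sum_{j<m}\Pi_{k,j}\,\eta_{k_j}.
\end{equation}
Let $(I_j)$ be the stationary Markov chain with transition probabilities $p_{ij}y^j/(\pi y^i)$. Its invariant law is $(y^0z^0,y^1z^1)$. Having two states, it is reversible. Since $\dP(\delta_k=1)$ is the product of the $p_{ij}$ along the ancestral line of $k$,
\begin{equation}\label{path}
\dP(\delta_k=1)\le C\pi^n\,\dP\big(I_j=t(k_j)\text{ for all }j<n\big).
\end{equation}
Put $\Pi_j=b_{I_0}\cdots b_{I_{j-1}}$ and $\cX_n=\sum_{j=0}^n|\Pi_j|\xi_j$. By \eqref{exp}, \eqref{path}, (HI) and successive conditioning, every non-decreasing $F\ge0$ satisfies
\begin{equation}\label{m21}
\dE\Big[\sum_{k\in\dG_n^*}F(|X_k|)\Big]\le C\pi^n\,\dE[F(\cX_n)].
\end{equation}
By Lemma~\ref{spec}, or trivially if $b=d=0$, we have $\dE[|\Pi_j|^s\mid I_0]\le C(\Lambda(s)/\pi)^j$. Hence
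\begin{equation}\label{mom}
\dE\Big[\sum_{k\in\dG_n^*}|X_k|^s\Big]\le Cn^2\max(\pi,\Lambda(s))^n,\qquad 0<s\le2,\ n\ge1.
\end{equation}

\begin{Lemma}\label{tame}
The following families, where $k\in\dG_n$, are tame:
\begin{description}
\item[(i)] $X_k$, if $\Lambda(2)<\pi$;
\item[(ii)] $X_k/n$, if $\Lambda(2)=\pi$;
\item[(iii)] $X_k/b^n$, in regime \emph{(E)};
\item[(iv)] $X_k/\sqrt n$, if $b=d=1$ and $\mu=0$.
\end{description}
\end{Lemma}

\begin{pf}
For (i)--(iii), by \eqref{m21} and \eqref{geo}, it is enough to dominate the normalized $\cX_n$ stochastically by a single square integrable variable. In (i), $\sup_n\cX_n\in L^2$ by Minkowski's inequality. In (iii) we use $\sum_j|b|^{-j}\xi_j$.

In (ii) we show that $\sup_n\cX_n/n\in L^2$. If $|b|=|d|$, both equal one, and this is the maximal inequality for averages of i.i.d.\ variables. Otherwise $\Lambda(1)<\pi$, and the Markov property gives $\dE|\Pi_j\Pi_{j+l}|\le C(\Lambda(1)/\pi)^l$. Thus $\dE[\cX_n^2]\le Cn$. As $\cX_n$ is non-decreasing,
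\[
\dE\big[\sup_n\cX_n^2/n^2\big]\le\sum_{l\ge0}4^{-l}\,\dE[\cX_{2^{l+1}}^2]<\infty.
\]

For (iv) we use Burkholder's inequality \cite[Theorem~21.1]{Bur73}, which applies to $\psi$ because $\psi(2x)\le8\psi(x)$. It implies that a martingale $(N_j)$ started at zero satisfies
\[
\dE[\psi(|N_n|)]\le C\,\dE[\psi(\langle N\rangle_n^{1/2})]+C\sum_{j\le n}\dE[\psi(|N_j-N_{j-1}|)].
\]
Here $X_k=X_1+\sum_{j<n}a_{t(k_j)}+\sum_{j<n}\veps_{k_j}$. The last sum, read from the ancestor down to $k$, is a martingale with bracket $n\sigma^2$. By \eqref{path}, the middle sum can be replaced by $\sum_{j<n}a_{I_j}$. Since $\mu=0$, we have $\dE[a_{I_{j+1}}\mid I_j]=(\pi'/\pi)a_{I_j}$. So this sum is a martingale with bounded increments, plus a bounded term. Consequently, for $x>0$,
\[
\dE\Big[\sum_{k\in\dG_n^*}\psi(x|X_k|)\Big]\le C\pi^n\big(\psi(x\sqrt n)+n\,\dE[\psi(x\xi_0)]\big).
\]
Take $x=\xi/\sqrt{n\pi^n}$, and apply \eqref{geo} with $t_n^2=\pi^n$ and with $t_n^2=n\pi^n$.
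\end{pf}

\subsection{Sums over one generation}

A \emph{mark} $\chi=(\chi_k)$ is one of the four families $1$, $\zeta_k^0$, $\zeta_k^1$, $\zeta_k^0\zeta_k^1$. Let $\chi^{(j)}$ be the mean of $\chi_k$ when $t(k)=j$, and let $\bar\chi=\sum_jz^j\chi^{(j)}$. The four values of $\bar\chi$ are $1$, $\pi z^0$, $\pi z^1$ and $\bar p$.

\begin{Lemma}\label{lln}
If $(f_k)$ is real and tame and $\chi$ is a mark, the series $\sum_n\pi^{-n}\sum_{k\in\dG_n^*}f_k^2(\chi_k-\dE\chi_k)$ converges a.s. Moreover $\sum_{k\in\dG_n}\delta_{2k+i}(\veps_{2k+i}^2-\sigma^2)=o(\pi^n)$ a.s.
\end{Lemma}

\begin{pf}
By \eqref{max}, inserting $\ind{f_k^2\le\pi^n}$ changes finitely many terms. The series then becomes a martingale for $(\cH_{n+1})$. It is bounded in $L^2$, because $x^4\le\psi(x)$ on $[0,1]$.

For the second claim, truncate $\veps_{2k+i}^2$ at $\pi^n$. Since constants are tame, this changes finitely many terms, and the conditionally centered sums divided by $\pi^n$ have summable variances. The centering error is at most $|\dG_n^*|\,\dE[\xi^2\ind{\xi^2>\pi^n}]=o(\pi^n)$.
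\end{pf}

Let $\bs h_n$ and $\bs k_n$ be the row vectors whose $i$-th entries are the sums of $\pi^{-n}X_k$ and of $\pi^{-n}X_k^2$ over the cells of type $i$ in $\dG_n^*$. By conditional independence and \eqref{mom}, the sums
\begin{equation}\label{small}
\sum_{k\in\dG_n^*}X_k^q(\chi_k-\dE\chi_k),\qquad \sum_{k\in\dG_n^*}\zeta_k^iX_k^q\veps_{2k+i}\qquad(q=0,1)
\end{equation}
have $L^2$ norm at most $Cn\max(\pi,\Lambda(2))^{n/2}$. From \eqref{bar} and \eqref{GW} we get, for some $r<1$,
\begin{equation}\label{rech}
\bs h_{n+1}=\pi^{-1}\bs h_n\bs{PB}+W\bs{zA}+\bs u_n,\qquad
\|\bs u_n\|_{L^2}\le Cr^n+Cn\pi^{-n}\max(\pi,\Lambda(2))^{n/2}.
\end{equation}
If $\Lambda(2)\le\pi$, then $\sum_n\|\bs u_n\|<\infty$ a.s. In that case, squaring \eqref{bar} and using Lemma~\ref{lln} also gives
\begin{equation}\label{reck}
\bs k_{n+1}=\pi^{-1}(\bs k_n\bs P+\bs u_n')\bs B^2+2\pi^{-1}\bs h_n\bs{PAB}+W\bs z(\bs A^2+\sigma^2\rI)+o(1)\quad\text{a.s.},
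\end{equation}
where $\bs u_n'$ has entries $\pi^{-n}\sum_{k\in\dG_n^*}X_k^2(\zeta_k^i-\dE\zeta_k^i)$.

\begin{Proposition}\label{hk}
The following statements hold almost surely.
\begin{description}
\item[(i)] If $\Lambda(2)<\pi$, then $\bs h_n\to W\bs h$ and $\bs k_n\to W\bs k$.
\item[(ii)] If $\Lambda(2)=\pi$ and $\bs\theta$ is not in \emph{(U)}, then $\bs h_n=O(1)$ and $\bs k_n=o(n^2)$.
\item[(iii)] If $b=d=1$ and $\mu=0$, then $\bs k_n/n\to\varsigma^2W\bs z$.
\end{description}
\end{Proposition}

\begin{pf}
(i) Both $\bs{PB}$ and $\bs{PB}^2$ have spectral radius less than $\pi$, and $\bs u_n'\to0$ by Lemmas~\ref{tame} and~\ref{lln}. So the recursions \eqref{rech} and \eqref{reck} converge to their fixed points.

(ii) By \eqref{rech}, $\bs h_n$ is bounded as soon as the powers of $\bs{PB}/\pi$ and the sums $\sum_{j<n}\bs{zA}(\bs{PB}/\pi)^j$ are bounded. There are three cases. If $b\ne d$, then $\varrho<\pi$. If $b=d=-1$, the eigenvalues of $\bs{PB}/\pi$ are $-1$ and $-\pi'/\pi$. If $b=d=1$, then $\bs{zAy}=\mu=0$, so $\bs{zAP}=\pi'\bs{zA}$. Boundedness follows in each case.

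Next, $\sum_n\bs u_n'/n^2$ converges by Lemmas~\ref{tame} and~\ref{lln}. Kronecker's lemma gives $\sum_{\ell\le n}\bs u_\ell'=o(n^2)$. Multiplying \eqref{reck} by the positive right eigenvector of $\bs P_2$ and summing over $n$ yields $\bs k_n=o(n^2)$.

(iii) Now \eqref{rech} gives $\bs h_n\to\frac{\pi}{\pi-\pi'}W\bs{zA}+W'\bs z$ for some random variable $W'$. Since $\bs{zAy}=0$, multiplying \eqref{reck} by $\bs y$ yields
\[
\bs k_{n+1}\bs y-\bs k_n\bs y-\pi^{-1}\bs u_n'\bs y\to W\Big(\frac{2\pi'}{\pi-\pi'}\bs{zA}^2\bs y+\bs{zA}^2\bs y+\sigma^2\Big)=\varsigma^2W.
\]
The series $\sum_n\bs u_n'/n$ converges by Lemmas~\ref{tame}(iv) and~\ref{lln}. Hence $\bs k_n\bs y/n\to\varsigma^2W$. If $\bs y'$ is a right eigenvector for $\pi'$, then $\bs k_{n+1}\bs y'=(\pi'/\pi)\bs k_n\bs y'+o(n)$, so $\bs k_n\bs y'=o(n)$.
\end{pf}

\section{Growth of the increasing process}\label{s:growth}

The increasing process of $(\bs M_n)$ for the filtration $(\cG_n)$ is $\bs\Gamma_{n-1}$. We first bound its quadratic entries from below when $\Lambda(2)\ge\pi$. We then prove convergence in regimes (S), (U) and (E).

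\subsection{The critical case}

\begin{Proposition}\label{crit}
If $\Lambda(2)=\pi$, then for $i\in\{0,1\}$ and a.s.\ on $\nex$,
\[
\liminf_{n\to\infty}\frac1{n\pi^n}\sum_{k\in\dG_n^*}\zeta_k^iX_k^2>0.
\]
\end{Proposition}

\begin{pf}
We test the data against a vector built from truncated noise. Let $\dA=\{k\in\dG_n^*:\zeta_k^i=1\}$, and view $\bs X=(X_k)_{k\in\dA}$ as a vector of the Euclidean space $\dR^{\dA}$. Let $R=2\max(1,b^2,d^2)$ and $m=[\beta n]$, with $\beta\in(0,1/2)$ so small that $R^m\le\pi^{n/8}$.

Below, $v$ ranges over $\bigcup_{j<m}\dG_{n-j}^*$. For $v\in\dG_{n-j}^*$, define $\bs w_v\in\dR^{\dA}$ by $\bs w_v(k)=\Pi_{k,j}\ind{k_j=v}$. These vectors are $\cO$-measurable and satisfy $\|\bs w_v\|^2\le R^m$. Two of them are orthogonal unless their indices lie on a common ancestral line. By \eqref{exp},
\[
\bs X=\bs X'+\bs X'',\qquad \bs X''=\sum_v\veps_v\bs w_v,
\]
where $\bs X'$ is $\cG_{n-m}$-measurable.

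Put $T_n=\sum_v\|\bs w_v\|^2$. Given $\cH_{n-j}$, the variables $\|\bs w_v\|^2$, $v\in\dG_{n-j}^*$, are independent. Their means are entries of $\bs P_2^j\bs P$, so they lie in $[\alpha\pi^j,C\pi^j]$ by Lemma~\ref{spec}. Subtracting these means from $T_n$ leaves a variable of $L^2$ norm at most $CmR^m\pi^{n/2}$. Hence $\dE[T_n]\le Cn\pi^n$, and a.s.\ on $\nex$ the ratio $T_n/(n\pi^n)$ stays away from $0$ and $\infty$ for large $n$.

Let $\bar\veps_v$ be $\veps_v\ind{|\veps_v|\le x_0}$ minus its conditional mean given the preceding generations, and let $\bs Y=\sum_v\bar\veps_v\bs w_v$. The conditional mean $c_v$ of $\veps_v\bar\veps_v$ is at least $\sigma^2/2$. We have $\langle\bs X'',\bs Y\rangle=\sum_vc_v\|\bs w_v\|^2+\sum_vD_v$, where
\[
D_v=\|\bs w_v\|^2(\veps_v\bar\veps_v-c_v)+\sum_{u}\langle\bs w_u,\bs w_v\rangle(\veps_u\bar\veps_v+\bar\veps_u\veps_v),
\]
and $u$ ranges over the strict ancestors of $v$ born after generation $n-m$. Given $\cO$, distinct $D_v$ are orthogonal unless their indices are sisters, and $\dE[D_v^2\mid\cO]\le Cm^2R^{2m}$. Thus $\sum_vD_v=o(\pi^n)$ a.s. The same computation applies to $\|\bs Y\|^2$. We obtain
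\[
\langle\bs X'',\bs Y\rangle\ge\tfrac12\sigma^2T_n-o(\pi^n),\qquad \|\bs Y\|^2\le\sigma^2T_n+o(\pi^n)\quad\text{a.s.}
\]

Each $k\in\dA$ lies in the support of at most $m$ vectors $\bs w_v$. Therefore
\[
\dE[\langle\bs X',\bs Y\rangle^2\mid\cG_{n-m}]\le2\sigma^2\sum_v\langle\bs X',\bs w_v\rangle^2\le2\sigma^2mR^m\|\bs X'\|^2.
\]
Also $\dE\|\bs X''\|^2=\sigma^2\dE[T_n]$. So eventually $|\langle\bs X',\bs Y\rangle|\le\pi^{n/4}\|\bs X'\|$ and $\|\bs X'\|\le\|\bs X\|+n^2\pi^{n/2}$. It follows that
\[
\tfrac12\sigma^2T_n-o(\pi^n)\le\langle\bs X,\bs Y\rangle-\langle\bs X',\bs Y\rangle\le\|\bs X\|\big(\|\bs Y\|+\pi^{n/4}\big)+n^2\pi^{3n/4}.
\]
On $\nex$, this gives $\liminf\|\bs X\|^2/T_n\ge\sigma^2/4$.
\end{pf}

\subsection{The explosive case}\label{ss:super}

When $\Lambda(2)>\pi$, the definition of $\gamma$ shows that $2\gamma>\log\pi$.

\begin{Proposition}\label{super}
Suppose $\Lambda(2)>\pi$. Let $\chi_k\in\{0,1\}$ be a function of the vectors $\bs\zeta_v$ attached to $k$ and its descendants, with $\inf_k\dE[\chi_k]>0$. Then
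\begin{equation}\label{rate}
\lim_{n\to\infty}\frac1n\log\sum_{k\in\dG_n^*}\chi_kX_k^2=2\gamma\quad\text{a.s. on }\nex.
\end{equation}
If moreover $b\ne d$, there is $\alpha>0$ such that
\begin{equation}\label{mean}
\sum_{k\in\dG_n^*}\zeta_k^iX_k=O\big(\pi^{n/2}e^{(\gamma-\alpha)n}\big)\quad\text{a.s.}
\end{equation}
\end{Proposition}

\begin{pf}
\emph{Upper bounds.} Let $s$ attain the minimum defining $\gamma$. By \eqref{mom}, eventually $\sum_{k\in\dG_n^*}|X_k|^s\le n^4e^{s\gamma n}$. Since $s\le2$, this gives the upper bound in \eqref{rate}. If $s<2$ it also gives \eqref{mean}, because
\[
\sum_{k\in\dG_n^*}|X_k|\le|\dG_n^*|^{(1-1/s)_+}\Big(\sum_{k\in\dG_n^*}|X_k|^s\Big)^{1/s}\qquad\text{and}\qquad(1-1/s)_+<1/2.
\]
If $s=2$ and $b\ne d$, Lemma~\ref{spec} lets us choose $\varrho'$ with $\max(\varrho,\pi,\sqrt{\Lambda(2)})<\varrho'<\sqrt{\pi\Lambda(2)}=\sqrt\pi e^\gamma$. By \eqref{rech} and \eqref{small}, the sum in \eqref{mean} has $L^2$ norm at most $C(\varrho')^n$. This proves \eqref{mean}.

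\emph{Parameters for the lower bound.} Put $\lambda=(\log\Lambda)'(s)$ and $\vartheta=\log\Lambda(s)-s\lambda$. The derivative of $t\mapsto t^{-1}\log\Lambda(t)$ at $s$ is $-\vartheta/s^2$, and $t^{-1}\log\pi$ is strictly decreasing. So minimality leaves three possibilities:
\[
s=2,\ \vartheta\ge0;\qquad s<2,\ \Lambda(s)>\pi,\ \vartheta=0;\qquad s<2,\ \Lambda(s)=\pi,\ \vartheta\le0.
\]
In all of them $\lambda>0$; in the first, this follows from convexity and $\Lambda(0+)\le\pi$. Let $\tau_*=1$ in the first two cases, and $\tau_*=\log\pi/(s\lambda)\le1$ in the third. The function $\varphi(\tau)=(1-\tau)\log\pi+\tau\vartheta$ satisfies
\begin{equation}\label{opt}
\varphi>0\ \text{ on }[0,\tau_*),\qquad \varphi(\tau_*)+2\tau_*\lambda=2\gamma.
\end{equation}

Fix $\tau\in(0,\tau_*)$ and a small $\epsilon\in(0,\lambda)$. Call $k$ a \emph{good descendant} of an observed cell $u$ if $k_m=u$, $\delta_k=1$ and $|\Pi_{k,m}|\ge2e^{m(\lambda-\epsilon)}$. We can fix $m$ so that a cell of either type has on average at least $4e^{m(\vartheta-\epsilon)}$ good descendants.

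To see this, let $\bs v$ be the positive eigenvector of $\bs P_s$, and consider the Markov chain with transition probabilities $p_{ij}|b_j|^sv^j/(\Lambda(s)v^i)$. Take a path of length $m$ whose product of slopes $\Pi$ is non-zero. Up to factors bounded above and below, the probability that it is observed is $\Lambda(s)^m|\Pi|^{-s}$ times its probability for this chain. The stationary mean of $\log|b_j|$ for the chain is $\lambda$, as one sees by differentiating the eigenvalue equation. The law of large numbers for the chain now gives the claim.

\emph{Selection of large values.} Given $n$, put $n_1=n-m[\tau n/m]$ and $n_0=n_1-[\epsilon n]$. We construct $\cH_\ell$-measurable sets $\dA_\ell\subset\dG_\ell^*$, starting from $\dA_{n_0}=\dG_{n_0}^*$. We work on the event $\{|\dA_{n_0}|\ge\pi^{n_0-\epsilon n}\}$, which holds eventually on $\nex$.

Since $\Lambda(2)>\pi$, one slope has modulus greater than one; say $|b|>1$. With $x_*=a/(1-b)$, we have $X_{2k}-x_*=b(X_k-x_*)+\veps_{2k}$. For $n_0\le\ell<n_1$, let $\dA_{\ell+1}$ consist of the observed cells $2k$, $k\in\dA_\ell$, such that
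\[
|X_{2k}-x_*|\ge|b|\,|X_k-x_*|+\alpha,
\]
with $\alpha$ as in \eqref{anti}. By \eqref{anti} and Chebyshev's inequality, $|\dA_{\ell+1}|\ge\alpha'|\dA_\ell|$ except with conditional probability at most $C/|\dA_\ell|$. Here $\alpha'>0$ does not depend on $\epsilon$. If all these steps succeed, then $|\dA_{n_1}|\ge\pi^{(1-\tau)n}e^{-C\epsilon n}$. Moreover, for $\beta>0$ small enough and $n$ large, $|X_k|\ge e^{\beta n}$ on $\dA_{n_1}$.

From $n_1$ to $n$ we advance $m$ generations at a time. Let $\dA_{\ell+m}$ consist of the good descendants $k$ of cells of $\dA_\ell$ such that $|X_k-\Pi_{k,m}X_{k_m}|\le e^{\beta n}$. Each step multiplies the smallest $|X_k|$ by at least $e^{m(\lambda-\epsilon)}$. By Chebyshev's inequality, there are at least $3e^{m(\vartheta-\epsilon)}|\dA_\ell|$ good descendants, except with conditional probability at most $C_m/|\dA_\ell|$. By \eqref{exp}, the expected number of rejected ones is at most $C_m|\dA_\ell|e^{-2\beta n}$. Hence
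\[
|\dA_{\ell+m}|\ge e^{m(\vartheta-\epsilon)}|\dA_\ell|,
\]
except with conditional probability at most $C_m(|\dA_\ell|^{-1}+e^{-2\beta n})$. Finally, the $\chi_k$, $k\in\dA_n$, are independent given $\cH_n$. So a fixed positive fraction of them equal one, except with conditional probability at most $C/|\dA_n|$.

As long as no step fails, every selected set has at least $\exp\big(n[\min\{(1-\tau)\log\pi,\varphi(\tau)\}-C\epsilon]\big)$ elements. By \eqref{opt}, this exceeds $e^{\beta n}$ when $\epsilon$ and $\beta$ are small. The probability that some step fails is then $O(ne^{-\beta n})$, which is summable. Therefore, a.s.\ on $\nex$,
\[
\liminf_{n\to\infty}\frac1n\log\sum_{k\in\dG_n^*}\chi_kX_k^2\ge\varphi(\tau)+2\tau\lambda-C\epsilon,
\]
with $C$ independent of $\epsilon$ and $m$. Let $\epsilon\to0$, then $\tau\to\tau_*$, and use \eqref{opt}.
\end{pf}

\subsection{Convergence in regimes (S), (U) and (E)}

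In these regimes a deterministic change of basis stabilizes the design. Set $\bs J_0=\rI$ and, for $n\ge1$,
\[
\bs J_n=\rI\ \text{ in (S)},\qquad
\bs J_n=\begin{pmatrix}1&0\\-\mu\sqrt n/\varsigma&1/(\varsigma\sqrt n)\end{pmatrix}\ \text{ in (U)},\qquad
\bs J_n=\begin{pmatrix}1&0\\0&b^{-n}\end{pmatrix}\ \text{ in (E)}.
\]

\begin{Proposition}\label{design}
In regimes \emph{(S)}, \emph{(U)} and \emph{(E)}, the family $\bs f_k=\bs J_n\bs\phi_k$, $k\in\dG_n$, is tame. For every mark $\chi$, we have $\pi^{-n}\sum_{k\in\dG_n^*}\chi_k\bs f_k\bs f_k^t\to W\bs F_\chi$ a.s.\ on $\nex$, where $\bs F_\chi$ equals respectively
\[
\sum_j\chi^{(j)}\bs F^j,\qquad \bar\chi\,\rI,\qquad \bar\chi\begin{pmatrix}1&Y^{(1)}\\Y^{(1)}&Y^{(2)}\end{pmatrix}.
\]
In \emph{(S)}, $\bs F^0$ and $\bs F^1$ are positive definite. In \emph{(E)}, $Y^{(2)}>0$ a.s.\ on $\nex$.
\end{Proposition}

\begin{pf}
\emph{Regime} (S). Tameness and convergence follow from Lemmas~\ref{tame} and~\ref{lln}, the bound on \eqref{small}, and Proposition~\ref{hk}(i). The latter also shows that $\bs F^0$ and $\bs F^1$ are non-negative definite. The definitions of $\bs h$ and $\bs k$ can be rewritten as
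\[
\bs F^i=\frac1\pi\begin{pmatrix}1&0\\a_i&b_i\end{pmatrix}\bs L^i\begin{pmatrix}1&a_i\\0&b_i\end{pmatrix}+\diag(0,\sigma^2z^i).
\]
So $\bs F^i\ge\diag(0,\sigma^2z^i)$. As its upper left entry is $z^i>0$, it is positive definite.

\emph{Regime} (U). The variables $X_k-\mu n$, $k\in\dG_n$, form a BAR process with slopes one and intercepts $a-\mu$ and $c-\mu$. Its drift is zero. We apply to it Lemma~\ref{tame}(iv), Lemma~\ref{lln}, the bound on \eqref{small}, and Proposition~\ref{hk}(ii)--(iii).

\emph{Regime} (E). Tameness is Lemma~\ref{tame}(iii). Put $Y_k=X_k/b^n$ for $k\in\dG_n$. For a cell $v$, let $Z_l(v)$ be the number of its descendants $l$ generations later that are observed if $v$ is. Let $W_v=\lim_l\pi^{-l}Z_l(v)$ and $W_v^*=\sup_l\pi^{-l}Z_l(v)$. For $n\ge m$, \eqref{exp} and Minkowski's inequality give
\[
\Big(\pi^{-n}\sum_{k\in\dG_n^*}(Y_k-Y_{k_{n-m}})^2\Big)^{1/2}\le\mathcal R_m:=\sum_{j>m}|b|^{-j}\Big(\pi^{-j}\sum_{v\in\dG_j^*}\eta_v^2W_v^*\Big)^{1/2}.
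\]
We have $\dE[\mathcal R_m]\le C|b|^{-m}$, so $\mathcal R_m\le m^2|b|^{-m}$ eventually. For fixed $m$ and $q\in\{0,1,2\}$, applying \eqref{GW} and Lemma~\ref{lln} to each subtree gives
\[
\pi^{-n}\sum_{k\in\dG_n^*}\chi_kY_{k_{n-m}}^q\to\bar\chi\,\pi^{-m}\sum_{v\in\dG_m^*}W_vY_v^q\quad\text{a.s.}
\]
Let $m\to\infty$, using the triangle inequality for $q=2$ and the Cauchy-Schwarz inequality for $q=1$. It follows that $\pi^{-n}\sum_{k\in\dG_n^*}\chi_kY_k^q$ converges to $\bar\chi$ times a finite limit that does not depend on $\chi$. Taking $\chi=1$ identifies this limit as $WY^{(q)}$. We also obtain
\[
\Big|(WY^{(2)})^{1/2}-\Big(\pi^{-m}\sum_{v\in\dG_m^*}W_vY_v^2\Big)^{1/2}\Big|\le\mathcal R_m.
\]
On $\nex\cap\{Y^{(2)}=0\}$ we would thus have $\sum_{v\in\dG_m^*}W_vX_v^2\le m^4\pi^m$ eventually. Since $2\gamma>\log\pi$, this contradicts \eqref{rate} for $\chi_v=\ind{W_v\ge\alpha}$ with $\alpha$ small.
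\end{pf}

\section{Proof of the main results}\label{s:proof}

Throughout this section we work under $\dP_{\nex}$.

\subsection{Regimes (S), (U) and (E)}

\begin{pf}[Proof of Theorems~\ref{main} and~\ref{slopes} in these regimes]
The matrices $\bs J_n\bs J_{n-1}^{-1}$ converge to $\bs J=\rI$ in (S) and (U), and to $\bs J=\diag(1,1/b)$ in (E). For a mark $\chi$, put
\[
\bs L_\chi=\frac{\pi-1}{\pi}\sum_{j\ge0}\pi^{-j}\bs J^j\bs F_\chi\bs J^j.
\]
Summing Proposition~\ref{design} over generations and using \eqref{GW}, we get
\[
\frac1{|\dT_n^*|}\bs J_n\Big(\sum_{k\in\dT_n^*}\chi_k\bs\phi_k\bs\phi_k^t\Big)\bs J_n^t\to\bs L_\chi\quad\text{a.s.}
\]
Let $\bs D_n=\rI_2\otimes\bs J_n$. Then $\bs D_n\bs\Sigma_n\bs D_n^t/|\dT_n^*|\to\bs\Sigma$ and $\bs D_n\bs\Gamma_n\bs D_n^t/|\dT_n^*|\to\bs\Gamma$, where $\bs\Sigma$ and $\bs\Gamma$ are built from the $\bs L_\chi$ as in \eqref{blocks}.

In (S) these are the matrices of Section~\ref{s:LS}, and $\bs\Sigma$ is positive definite. In the other two regimes $\bs L_\chi=\bar\chi\bs L$. Here $\bs L=\rI$ in (U), while in (E)
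\[
\bs L=\begin{pmatrix}1&l_1\\l_1&l_2\end{pmatrix},\qquad l_q=\frac{(\pi-1)b^q}{\pi b^q-1}Y^{(q)},\qquad
\frac{l_1^2}{l_2}=\frac{(\pi-1)(\pi b^2-1)}{(\pi b-1)^2}\,\frac{(Y^{(1)})^2}{Y^{(2)}}.
\]
The last ratio is less than one, because $(Y^{(1)})^2\le Y^{(2)}$ and $(\pi b-1)^2-(\pi-1)(\pi b^2-1)=\pi(b-1)^2>0$. So in (U) and (E), $\bs L$ is positive definite and $\bs\Sigma^{-1}\bs\Gamma\bs\Sigma^{-1}=\bs R\otimes\bs L^{-1}$.

Apply Proposition~\ref{mart} to $\bs\Xi_n=\pi^{-n/2}\bs D_n\bs M_{n+1}$, with $\bs\Theta_n=\pi^{-1/2}\bs D_n\bs D_{n-1}^{-1}$. Its hypotheses hold on $\nex$ by Proposition~\ref{design}, and trivially on the extinction set. We find that $(\bs\Xi_n)$ is $\AG(\frac{\pi W}{\pi-1}\bs\Gamma)$. By \eqref{err} and \eqref{rule},
\begin{equation}\label{Psi}
\bs\Psi_n=|\dT_n^*|^{1/2}(\bs D_n^t)^{-1}(\wh{\bs\theta}_{n+1}-\bs\theta)\quad\text{is}\quad\AG(\bs\Sigma^{-1}\bs\Gamma\bs\Sigma^{-1}).
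\end{equation}
In (S), $\bs U_{n+1}=\bs\Psi_n$. In (E), $\bs U_{n+1}=\bs D_n^t\bs\Psi_n$, with $\bs J_n^t\to\diag(1,0)$ and $(\bs L^{-1})_{11}=\kappa$. In (U),
\[
\bs U_{n+1}=\frac{\bs D_n^t\bs\Psi_n}{\sqrt{n+1}},\qquad \frac{\bs J_n^t}{\sqrt{n+1}}\to\begin{pmatrix}0&-\mu/\varsigma\\0&0\end{pmatrix}.
\]
In each case \eqref{rule} shows that $(\bs U_n)$ is $\AG(\bs K)$. The same matrix limits give $\nu_n\bs K_n\to\bs K$.

The second and fourth coordinates of $\bs\Psi_n$ are the two slope errors multiplied by $|\dT_n^*|^{1/2}/(\bs J_n)_{22}$. The modulus of this factor is $e^{\gamma n+o(n)}$, since $\gamma=\frac12\log\pi$ in (S) and (U), and $\gamma=\frac12\log\pi+\log|b|$ in (E). The diagonal of $\bs\Sigma^{-1}\bs\Gamma\bs\Sigma^{-1}$ is that of $\sigma^2\bs\Sigma^{-1}$, hence positive. So (G1) for $(\bs\Psi_n)$ proves Theorem~\ref{slopes}.
\end{pf}

\subsection{Regime (D)}

We write the argument for even daughters; odd daughters are treated in the same way. Let $N_n$, $H_n$, $Q_n$, $E_n$ and $V_n$ be the sums of $1$, $X_k$, $X_k^2$, $\veps_{2k}$ and $X_k\veps_{2k}$ over $\{k\in\dT_n:\delta_{2k}=1\}$. Put $q_n=Q_n-Q_{n-1}$. The normal equations give
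\begin{equation}\label{normal}
\wh b_{n+1}-b=\frac{V_n-H_nE_n/N_n}{Q_n-H_n^2/N_n},\qquad
\wh a_{n+1}-a=\frac{E_n}{N_n}-\frac{H_n}{N_n}(\wh b_{n+1}-b).
\end{equation}
Since $\dE[(V_n-V_{n-1})^2\mid\cG_n]=\sigma^2q_n$, we have $(V_n-V_{n-1})^2\le n^2q_n$ eventually. The Cauchy-Schwarz inequality then yields
\begin{equation}\label{Vn}
V_n^2=O(n^3Q_n)\quad\text{a.s.}
\end{equation}

\begin{pf}[Proof of Theorem~\ref{main} in regime (D)]
By \eqref{GW} and Lemma~\ref{lln}, $\pi^{-n}\sum_{k\in\dG_n^*}\chi_k\to\bar\chi W$ for every mark. In particular $N_n\sim\pi z^0|\dT_n^*|$. Apply Proposition~\ref{mart} with $f_k=1$ and $\bs\Theta_n=\pi^{-1/2}\rI$. It shows that the vector formed by $|\dT_n^*|^{1/2}E_n/N_n$ and its odd counterpart is $\AG(\bs R)$.

Put $\omega_n=(1+|H_n|/N_n)\sqrt{N_n/Q_n}$. We claim that
\begin{equation}\label{claim}
\omega_n\to0\ \text{ a.s.}\qquad\text{and}\qquad \omega_nV_n/\sqrt{Q_n}\ \text{ is negligible.}
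\end{equation}
Suppose first that $\Lambda(2)>\pi$. Then $b\ne d$, and Proposition~\ref{super} shows that $\omega_n$ decays exponentially. Together with \eqref{Vn}, this proves \eqref{claim}.

Suppose now that $\Lambda(2)=\pi$. Then $H_n=O(\pi^n)$ by Proposition~\ref{hk}(ii) and \eqref{small}, and $n\pi^n=O(Q_n)$ by Proposition~\ref{crit}. Hence
\[
\omega_n=O(n^{-1/2}),\qquad \omega_n|V_n|/\sqrt{Q_n}=O\big(|V_n|/(n\pi^{n/2})\big).
\]
The family $f_k=X_k/n$ is tame, and $\sum_{k\in\dG_n^*}f_k^2=o(\pi^n)$ by Proposition~\ref{hk}(ii). Proposition~\ref{mart}, with $\bs V=0$ and $\bs\Theta_n=\frac{n-1}{n}\pi^{-1/2}\rI$, shows that $V_n/(n\pi^{n/2})$ is negligible. This proves \eqref{claim} in the second case.

Since $H_n^2/(N_nQ_n)\le\omega_n^2$, we have $Q_n-H_n^2/N_n\sim Q_n$. In particular $\bs S_n^0$ is eventually invertible. By \eqref{normal}, eventually
\begin{equation}\label{last}
\sqrt{N_n}\Big(1+\frac{|H_n|}{N_n}\Big)|\wh b_{n+1}-b|\le2\omega_n\frac{|V_n|}{\sqrt{Q_n}}+2\omega_n^2\frac{|E_n|}{\sqrt{N_n}},
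\end{equation}
and the right-hand side is negligible. So, up to negligible terms, the first two coordinates of $\bs U_{n+1}$ are $|\dT_n^*|^{1/2}E_n/N_n$ and $0$. With the analogous statement for odd daughters, this proves that $(\bs U_n)$ is $\AG(\bs R\otimes\diag(1,0))$.

It remains to find the limit of $\nu_n\bs K_n$. In \eqref{normal}, the weight of $\veps_{2k}$ in $\wh b_{n+1}-b$ is $w_k=(X_k-H_n/N_n)/(Q_n-H_n^2/N_n)$, and its weight in $\wh a_{n+1}-a$ is $1/N_n-w_kH_n/N_n$. Each entry of $\bs K_{n+1}$ is a sum over $k$ of products of two weights, even or odd, multiplied by $\sigma^2\delta_{2k+i}$ or by $\rho\delta_{2k}\delta_{2k+1}$. We have
\[
N_n\Big(1+\frac{|H_n|}{N_n}\Big)^2\sum_{k\in\dT_n}\delta_{2k}w_k^2\sim\omega_n^2\to0.
\]
By the Cauchy-Schwarz inequality, only the constant parts of the intercept weights contribute in the limit. Hence $\nu_n\bs K_n\to\bs R\otimes\diag(1,0)$.
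\end{pf}

\begin{pf}[Proof of Theorem~\ref{slopes} in regime (D)]
By Propositions~\ref{hk}, \ref{crit} and~\ref{super}, both $q_n$ and $Q_n$ are $e^{2\gamma n+o(n)}$. From \eqref{last} and \eqref{Vn} we get $|\wh b_{n+1}-b|=O(n^{3/2}Q_n^{-1/2})$. This is the upper bound.

For the lower bound, the Marcinkiewicz-Zygmund inequality, Jensen's inequality and \eqref{anti} give
\[
\dE\big[|V_n-V_{n-1}|\,\big|\,\cG_n\big]\ge\alpha\,\dE\Big[\Big(\sum_{k\in\dG_n}\delta_{2k}X_k^2\veps_{2k}^2\Big)^{1/2}\,\Big|\,\cG_n\Big]\ge\alpha'\sqrt{q_n}.
\]
The conditional second moment is $\sigma^2q_n$. By the Paley-Zygmund inequality and the conditional Borel-Cantelli lemma, a.s.\ $|V_n-V_{n-1}|\ge\alpha\sqrt{q_n}$ for infinitely many $n$.

The second normal equation reads $V_\ell=H_\ell(\wh a_{\ell+1}-a)+Q_\ell(\wh b_{\ell+1}-b)$. For $\ell\in\{n-1,n\}$, its first term is $o(\sqrt{q_n})$. Indeed, $\wh a_{\ell+1}-a=O(\pi^{-n/2}\sqrt{\log n})$ by Theorem~\ref{main}. If $\Lambda(2)=\pi$, we combine this with $H_\ell=O(\pi^n)$ and Proposition~\ref{crit}. If $\Lambda(2)>\pi$, we combine it with \eqref{rate} and \eqref{mean}. Consequently, for infinitely many $n$,
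\[
\max\big(|\wh b_n-b|,|\wh b_{n+1}-b|\big)\ge\frac{\alpha\sqrt{q_n}}{3Q_n}=e^{-\gamma n+o(n)},
\]
which completes the proof.
\end{pf}

\end{document}
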